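\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{proske}{Proof Sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The Gradient Complexity of Private ERM\\ for Smooth Nonconvex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the gradient complexity of differentially private smooth nonconvex empirical risk minimization in high dimension. For $d\ge\alpha^{-2}$, every $(\varepsilon,\delta)$-private algorithm that finds a point of gradient norm $\alpha$ in $\R^d$ needs $\tilde\Omega(\sqrt d/\alpha^2)$ gradient evaluations, even if only its final output has to be private. A variance-reduced algorithm matches this bound with $n=\tilde O(\sqrt d/(\varepsilon\alpha^{3/2}))$ records. Without privacy, $O(\alpha^{-3})$ evaluations suffice in every dimension. It follows that, for constant $\varepsilon$ and $d\ge n^{2/3}$, the rate $(\sqrt d/n)^{1/2}$ of Zhang, Zheng, Mou and Wang is the best possible with a nearly linear number of gradients. Every polynomial improvement on it requires polynomially more. The proof constructs a smooth loss that runs a membership inference attack on its own optimizer and stores the verdict in every stationary point.
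\end{abstract}

\section{Introduction}

Models trained on personal records can reveal them, and differential privacy \cite{dmns} is the standard protection. Its cost in accuracy has been studied for two decades. Private training is also slower than ordinary training, mainly because it uses very large batches. Much less is known about whether this second cost is necessary.

Empirical risk minimization (ERM) is the natural setting for this question. Zhang, Zheng, Mou and Wang \cite{zzmw} showed that smoothness makes private strongly convex ERM nearly as fast as its non-private version, improving on the $n^2$ gradients of \cite{bst}. Nearly linear time was later reached for general smooth convex losses \cite{fkt,mn}. These algorithms leave most iterates unprotected and rely on the stability of gradient descent, which comes from convexity.

For nonconvex losses, Zhang et al.\ obtained gradient norm $\tilde O((\sqrt d/n\varepsilon)^{1/2})$ with $n^2$ gradients. Variance reduction improved the exponent to $2/3$ \cite{arora,tc}, but with a superlinear number of gradients. The linear-time algorithm of Arora et al.\ \cite{arora} still has exponent $1/2$. Better rates are known in low dimension with exponential time \cite{luw}.

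Arora et al.\ give an informal barrier for methods that privatize each gradient query. The closest formal results are those of Menart and Nikolov \cite{mn}. For nonsmooth convex losses they prove a bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,d\})$ gradients for excess risk $\alpha$, assuming that every minibatch passes through a private channel. For unrestricted private algorithms, the dimension-dependent term in their bound is $\tilde\Omega(\sqrt d/\alpha)$. This is the cost of one private mean estimate, and it never exceeds $n$. Two questions remain.
\begin{itemize}
\item[1.] Can an algorithm that protects only its final output beat the exponent $1/2$ in nearly linear time?
\item[2.] How many gradients does a private stationary point require?
\end{itemize}

In high dimension, the first answer is no and the second is $\tilde\Theta(\sqrt d/\alpha^2)$. An optimizer must pay for about $1/\alpha$ separate private mean estimates, although it releases none of them.

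Technically, we start from two known ideas. One is a chain of stages in which a gradient is informative only with small probability \cite{cdhs,acd}. The other is that an estimate of a $d$-dimensional mean from fewer than $\sqrt d$ samples can be traced to one of them \cite{buv,dssuv}. They do not combine directly: tracing $k$ estimates takes $kd$ numbers, and the output has only $d$. We therefore put the tracing attack inside the loss. Each stage converts the optimizer's estimate into a short token naming a record that was used, and then frees its coordinates for the next stage. The main work is to do this with polylogarithmic smoothness and no unintended stationary points, including saddles. Our contributions are the following.
\begin{itemize}
\item[1.] We prove a lower bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,\,d/\alpha\})$ queries for all differentially private algorithms (Theorem \ref{thm:lower}). To our knowledge, this is the first proof that privacy of the output alone turns a linear-time optimization problem into a superlinear one.
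\item[2.] We give an algorithm that matches the bound for $d\ge\alpha^{-2}$, at every accuracy down to $\tilde O((\sqrt d/n\varepsilon)^{2/3})$ (Theorem \ref{thm:upper}).
\item[3.] We deduce that the rate of \cite{zzmw} is optimal for nearly linear time when $\varepsilon=1$ and $d\ge n^{2/3}$ (Corollary \ref{cor:main}).
\end{itemize}

\textbf{Comparison with existing results.} Table \ref{tab} compares gradient counts. For example, let $d=n$ and $\alpha\approx n^{-1/3}$. Without privacy, $O(n)$ gradients suffice. With privacy the known upper bound was $\tilde O(n^{4/3})$, and we show that the answer is $\tilde\Theta(n^{7/6})$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Gradient norm & Non-private \cite{spider} & Previous private algorithms & Ours (tight)\\
\hline
$(\sqrt d/n)^{1/2}$ & $n^{3/2}/d^{3/4}$ & $n^2$ \cite{zzmw}; $n$ for population risk \cite{arora} & $n$\\
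\hline
$(\sqrt d/n)^{2/3}$ & $n^2/d$ & $n^{7/3}/d^{2/3}$ \cite{tc}; $n^{5/3}/d^{1/3}$ \cite{arora} & $n^{4/3}/d^{1/6}$\\
\hline
\end{tabular}
\caption{Gradient evaluations for $\varepsilon=1$ and $n^{4/5}\le d\le n^{2-\Omega(1)}$, without logarithmic factors.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Setting}

For a dataset $S=(\xi_1,\dots,\xi_n)$ and $w\in\R^d$, let $F(w,S)=\frac1n\sum_{i=1}^nf(w,\xi_i)$. A point is \emph{$\alpha$-stationary} if $\|\nabla F(w,S)\|\le\alpha$. Norms are Euclidean or operator norms unless marked otherwise.

\begin{assumption}\label{ass}
For every $\xi$, the function $f(\cdot,\xi)$ is $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f(0,\xi)-\inf_wf(w,\xi)\le1$.
\end{assumption}

An algorithm accesses the loss through adaptive queries $(w,i)\in\R^d\times[n]$, which return $f(w,\xi_i)$ and $\nabla f(w,\xi_i)$. Its other computation is unrestricted. Our lower bound also allows any \emph{local} oracle, whose answer depends only on $f(\cdot,\xi_i)$ in an arbitrarily small neighborhood of $w$.

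\subsection{Differential Privacy}

\begin{definition}[\cite{dmns}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$\Pr(\mathcal A(S)\in B)\le e^\varepsilon\Pr(\mathcal A(S')\in B)+\delta$
for every loss satisfying Assumption \ref{ass}, all datasets $S,S'$ that differ in one record, and all events $B$.
\end{definition}

Queries and their answers need not be private. The following tools are used only for the upper bound.

\begin{lemma}\label{lem:dp}
Let $\varepsilon<1$.
\begin{enumerate}
\item[(a)] \cite[Theorem A.1]{dr} Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$.
\item[(b)] \cite{bbg} Running an $(\varepsilon,\delta)$-DP algorithm on a uniformly random subset of $b$ out of $n$ records is $(2\varepsilon b/n,\delta)$-DP.
\item[(c)] \cite[Theorem 3.5]{kov} For $\delta'\in(0,1)$, the adaptive composition of $(\varepsilon_i,\delta_i)$-DP algorithms is $(V/2+\sqrt{2V\log(1/\delta')},\ \delta'+\sum_i\delta_i)$-DP, where $V=\sum_i\varepsilon_i^2$.
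\end{enumerate}
\end{lemma}

\section{Main Results}

We give the hard instance and the lower bound first, and then the matching algorithm. Complete proofs are in the appendix.

\subsection{Lower bound}

Let $\lambda=\log(8nd)$. Throughout this subsection, for a large absolute constant $C$, assume
\begin{equation}\label{eq:range}
\max\{1/d,\,1/n\}\le\alpha\le\lambda^{-C}.
\end{equation}
This forces $d\ge2^C$, so $\lambda$ exceeds any absolute constant we need. Set
\[
N=100n^2d,\quad J=\lceil3\log_2N\rceil,\quad k=\Big\lfloor\frac1{\alpha\lambda^7}\Big\rfloor,\quad
s=\Big\lfloor\frac{\min\{\sqrt d,d/k\}}{\lambda^3}\Big\rfloor,\quad D=\Big\lfloor\frac d{\lambda^3}\Big\rfloor,\quad p=\Big\lfloor\frac d{2k}\Big\rfloor .
\]
Then $k,s\ge1$, $n/k\ge\lambda^7$, and $\min\{D/s^2,p/s\}\ge\lambda^3/4$. We need one fixed auxiliary map.

\begin{lemma}\label{lem:phi}
For some $D'=O(D\log D)$ there is a smooth map $\phi:\R^D\to\R^{D'}$ such that everywhere $\|\phi\|\le2$, $\|\phi''\|\le2$, $\|\phi'''\|\le4$ and $\|\phi'^{\top}\phi'-I\|\le0.01$.
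\end{lemma}

Records are elements of $[N]$, and the loss has $k$ stages. The variable $w$ consists of a shared \emph{workspace} $z=(z_0,\dots,z_J)\in\R^D\times(\R^{D'})^J$ and one \emph{register} $y_t\in\R^p$ per stage. These use at most $d$ coordinates, and the loss ignores the rest. Independently for each stage, draw
\[
\mu\sim\mathcal N(0,10^6I_D/D),\qquad \nu\sim\mathcal N(0,I_p/(sp)),
\]
and then, independently for each $j\in[N]$, a \emph{target}, a \emph{token} and a bit:
\[
x_j\sim\mathcal N(\mu,I_D/D),\qquad v_j\sim\mathcal N(\nu,I_p/p),\qquad\theta_j\sim\mathrm{Bernoulli}(1/k).
\]
We write the stage index $t$ only when needed. Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$;
\item $\psi$ is nonincreasing, is constant on $(-\infty,-1]$, has slope $-1$ on $[0,10^{14}]$, and vanishes beyond $10^{14}+1$;
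\item $\zeta$ is nondecreasing, vanishes on $(-\infty,3000]$, and has slope $1$ beyond $3001$.
\end{itemize}

\paragraph{The attack.} Given an estimate $b\in\R^D$, the attack combines the tokens of the nearest targets:
\[
c_j(b)=\prod_{j'\in[N]}\chi\big(4s(\|b-x_j\|^2-\|b-x_{j'}\|^2)\big),\qquad
H(b)=10\,\frac{\sum_jc_j(b)v_j}{\|\sum_jc_j(b)v_j\|}.
\]
We measure closeness to the targets by a smoothed squared distance, in the style of \cite{ll}:
\[
h(b)=\min_\pi\ \sum_j\pi_j\|b-x_j\|^2+\Big\|b-\sum_j\pi_jx_j\Big\|^2,
\]
where $\pi$ ranges over probability vectors on $[N]$.

\paragraph{The workspace.} The map $H$ varies too quickly to appear in a smooth loss. We therefore store $b$ at $J$ successive precisions, so that a small change in $z$ barely moves it. Let $u_0=b_0=z_0$, and for $1\le l\le J$ let
\[
r_l=z_l-\phi(2u_{l-1}),\qquad u_l=2u_{l-1}+\phi'(2u_{l-1})^\top r_l,\qquad b_l=2^{-l}u_l .
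\]
The \emph{defects} $e_0,\dots,e_{2J}$ test whether the levels are consistent and close to the targets:
\[
e_{2l-1}=2\cdot10^6\|r_l\|^2-1,\qquad e_{2l}=2^l(h(b_l)-50)-10 .
\]
The following reward favors repairing the defects in order:
\[
g_i=\prod_{i'<i}\chi(e_{i'}),\qquad R(z)=\sum_{i=1}^{2J}g_i\,\psi(e_i),\qquad g_*=g_{2J+1}.
\]

\paragraph{The registers.} Let $\rho(y)=y/\sqrt{1+\|y\|^2}$ and $\kappa=1/(125\sqrt s)$. Define
\[
\mathcal P_t=\{y:\ip y{v_{t,j}}\le\kappa\text{ for all }j\in[N]\},\qquad\ell_t=100\dist(\rho(y_t),\mathcal P_t)^2 .
\]
If $\ell_t>0$, some constraint is tight at the projection of $\rho(y_t)$ onto $\mathcal P_t$. We say that register $t$ \emph{accuses} the least such $j$. The first unfinished stage is selected by
\[
\omega_t=\chi(\ell_t-1)\,\chi\Big(\sum_{t'<t}\chi(\ell_{t'}-3)\Big).
\]
It vanishes outside $\Omega_t=\{w:\ell_t\le2,\ \ell_{t'}\ge3\text{ for all }t'<t\}$. The sets $\Omega_t$ are closed and disjoint.

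\paragraph{The loss.} Let $K_1=C_1J^2$, $K_2=C_2J^5$ and $P=C_3J^6$, for absolute constants $1\ll C_1\ll C_2\ll C_3$. The loss is $f=\tilde f/P$, where
\begin{align*}
\tilde f(w,j)={}&\frac1k\sum_{t=1}^k\Big(\sqrt{1+\|y_t\|^2}-K_2\ell_t\Big)+\frac{K_2}k\sum_{l=0}^J\zeta(\|z_l\|)\\
&-\sum_{t=1}^k\omega_t\Big[\theta_{t,j}\,\psi(\|z_0-x_{t,j}\|^2)+\frac{K_1}kR_t(z)+\frac1k\,g_{t,*}(z)\ip{\rho(y_t)}{H_t(b_J)}\Big].
\end{align*}
In stage $t$, about a $1/k$ fraction of the records pull $z_0$ toward their targets. Then $R_t$ fills in the workspace, and the last term writes tokens into $y_t$. The term $K_2\ell_t$ keeps them there after the workspace is reused.

\begin{lemma}[Regularity]\label{lem:reg}
There is an event $\mathcal E$ of probability at least $0.99$, depending only on the Gaussian vectors, on which $f$ satisfies Assumption \ref{ass}.
\end{lemma}

Call a probability vector $\pi$ on $[N]$ \emph{balanced} if $k\sum_j\pi_j\theta_{t,j}\in[1/2,2]$ for every $t$.

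\begin{lemma}[Stationary points accuse]\label{lem:stat}
On $\mathcal E$, if $\pi$ is balanced and $\|\sum_j\pi_j\nabla f(w,j)\|\le\alpha$, then every register of $w$ accuses a record.
\end{lemma}

A query $(w,i)$ with $w\in\Omega_t$ \emph{probes} the bit $\theta_{t,\xi_i}$. It is a \emph{hit} in stage $t$ if this bit equals $1$ and was not probed before.

\begin{lemma}[Accusations are correct]\label{lem:trace}
Fix $S$ and an algorithm making at most $d^2$ queries. With probability at least $0.98$, the event $\mathcal E$ holds and, in every stage with at most $s$ hits, any record accused by the output belongs to $S$.
\end{lemma}

\begin{proske}
Given at most $s$ targets, the uncertainty in $\mu$ adds about $1/s$ to the squared distance from a query to any unseen target. The fluctuations are only $\tilde O(D^{-1/2})$. So the nearest target is always one already seen, and the oracle never reveals any other token.
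\end{proske}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:range}, $\varepsilon\le\log n$ and $\delta\le1/(4n)$. Suppose an $(\varepsilon,\delta)$-DP algorithm makes at most $Q$ queries and, for every dataset and every loss satisfying Assumption \ref{ass}, returns an $\alpha$-stationary point with probability at least $1/2$. Then
\[
Q\ \ge\ \lambda^{-18}\min\Big\{\frac{\sqrt d}{\alpha^2},\ \frac d\alpha\Big\}.
\]
The same holds if the records are i.i.d.\ and stationarity refers to the population risk.
\end{theorem}

\begin{proske}
A query is a hit with probability at most $1/k$. If $Q\ll sk^2$, some stage has at most $s$ hits. By Lemmas \ref{lem:stat} and \ref{lem:trace}, the output then names a record of $S$, which a private algorithm cannot do.
\end{proske}

The bound depends on $n$ only through logarithms. Neither polynomially more data nor a privacy parameter as weak as $\varepsilon=\log n$ removes the slowdown.

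\subsection{Upper bound}

Algorithm \ref{alg} is normalized gradient descent with a SPIDER-type estimator \cite{spider} arranged in a binary tree, as in \cite{afkt,arora}. The single-pass method of \cite{arora} uses disjoint batches. We instead resample every batch from $S$ and make it just large enough to be accurate and private by itself. Amplification then gives the $2/3$ rate with no further gradients.

Let $\Lambda=\log(8nd/(\alpha\delta))$. For a small absolute constant $c$ and then a large one $C'$, set
\[
\eta=\frac\alpha4,\quad T=\Big\lceil\frac{11}{\alpha^2}\Big\rceil,\quad M=\Big\lfloor\log_2\frac1\eta\Big\rfloor,\quad
\sigma=\frac{c\,\alpha}{\sqrt d\,\Lambda^{3/2}},\quad n_l=\min\big\{n,\lceil C'\Lambda^3(4^l+2^l\sqrt d)\rceil\big\}.
\]

\begin{algorithm}[h]
\caption{Resampled Tree Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\State $w_0:=0$
\For{$t=0$ to $T-1$}
\State let $l\le M$ be largest such that $2^l$ divides $t$
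\State draw a uniform $B\subseteq[n]$ of size $n_l$, and $Z\sim\mathcal N(0,\sigma^2I_d)$
\If{$l=M$}
\State $\hat g_t:=\frac1{n_l}\sum_{i\in B}\nabla f(w_t,\xi_i)+Z$
\Else
\State $\hat g_t:=\hat g_{t-2^l}+\frac1{n_l}\sum_{i\in B}\big(\nabla f(w_t,\xi_i)-\nabla f(w_{t-2^l},\xi_i)\big)+Z$
\EndIf
\State \textbf{if} $\|\hat g_t\|\le3\alpha/4$ \textbf{then return} $w_t$
\State $w_{t+1}:=w_t-\eta\,\hat g_t/\|\hat g_t\|$
\EndFor
\State \textbf{return} $w_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha,\varepsilon,\delta\in(0,1]$ and $n\ge C'\Lambda^3\sqrt d/(\varepsilon\alpha^{3/2})$. Under Assumption \ref{ass}, Algorithm \ref{alg} is $(\varepsilon,\delta)$-DP and returns an $\alpha$-stationary point with probability at least $1-1/n$. Its number of gradient evaluations is
\[
O\Big(\Lambda^4\,\frac{\sqrt d+\min\{1/\alpha,\sqrt n\}}{\alpha^2}\Big).
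\]
\end{theorem}

For $d\ge\alpha^{-2}$, both theorems give $\sqrt d/\alpha^2$ up to logarithms. Substituting the two rates of Table \ref{tab}, adjusted by polylogarithmic factors, gives the following.

\begin{corollary}\label{cor:main}
Let $\varepsilon=1$, $\delta=n^{-2}$ and $d\le n^{2-\Omega(1)}$.
\begin{enumerate}
\item If $d\ge n^{2/3}$, the best gradient norm attainable privately with $\tilde O(n)$ queries is $\tilde\Theta((\sqrt d/n)^{1/2})$.
\item If $d\ge n^{4/5}$, the query complexity of privately reaching gradient norm $\tilde\Theta((\sqrt d/n)^{2/3})$ is $\tilde\Theta(n^{4/3}/d^{1/6})$. If $\sqrt n\le d\le n^{4/5}$, it is $\tilde\Omega((nd)^{2/3})$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For smooth convex losses, privacy is compatible with nearly linear time at optimal accuracy. Without convexity it is not: when $d\ge\alpha^{-2}$, the gradient complexity is $\tilde\Theta(\sqrt d/\alpha^2)$, and hiding the intermediate iterates gains at most logarithmic factors. Our bounds do not match for $d\ll\alpha^{-2}$. For pure privacy the lower bound applies, but we have no matching algorithm. Our results concern query complexity and do not determine the best accuracy of algorithms with unlimited queries.

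\appendix
\section{Appendix}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the matrix deviation inequality twice.

\begin{lemma}[{\cite[Theorem 9.1.1]{ver}}]\label{lem:dev}
Let $\Gamma$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. For a bounded set $\mathcal T$ and a standard Gaussian vector $Z$,
\[
\mathbb E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\|x\|\big|=O\Big(m^{-1/2}\,\mathbb E\sup_{x\in\mathcal T}|\ip Zx|\Big).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:phi}}

\begin{proof}
Let $\Phi(u)=2^{-D/2}(\cos\ip au,\sin\ip au)_{a\in\{\pm1\}^D}$. For $q_1,\dots,q_i$ in the unit ball, the H\"older and Khintchine inequalities give
\[
\|\Phi^{(i)}(u)[q_1,\dots,q_i]\|^2=\mathbb E_a\prod_{i'\le i}\ip a{q_{i'}}^2\le(2i-1)!!.
\]
Also $\|\Phi(u)\|=1$, and $\Phi'(u)$ is an isometry. Let $\mathcal T$ contain all these vectors for $0\le i\le3$. By periodicity and the bounds for $i\le4$, it is a union of four $O(1)$-Lipschitz images of sets of diameter $O(\sqrt D)$ in $\R^{4D}$. It has radius $O(1)$, so Dudley's entropy bound gives $\mathbb E\sup_{\mathcal T}|\ip Zx|=O(\sqrt{D\log D})$. By Lemma \ref{lem:dev}, some matrix $\Gamma$ with $O(D\log D)$ rows changes every norm in $\mathcal T$ by at most $1/400$. Take $\phi=\Gamma\Phi$.
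\end{proof}

\subsection{Proof of Lemma \ref{lem:reg}}

\begin{proof}
\emph{The event.} Let $\gamma=10^{-5}/s$ and $\|c\|_\star=\|c\|+\|c\|_1/\sqrt s$. Let $\mathcal E$ be the event that, in every stage, $\|\mu\|\le2000$, all $j$ satisfy $\|x_j-\mu\|^2\le1+\gamma$, and
\begin{equation}\label{eq:cone}
\tfrac15\|c\|_\star\le\Big\|\sum_jc_jv_j\Big\|\le2\|c\|_\star\qquad\text{for all }c\in\R^N_{\ge0}.
\end{equation}
Let $\Gamma$ have columns $v_j-\nu$. The unit ball of $\|\cdot\|_\star$ lies in the Euclidean unit ball and has $\mathbb E\sup|\ip Zc|=O(\sqrt{s\lambda})$. By Lemma \ref{lem:dev} and Gaussian concentration, except with probability $Ne^{-\Omega(p/s)}$, all $c$ and $j$ satisfy
\[
\big|\|\Gamma c\|-\|c\|\big|\le0.01\|c\|_\star,\qquad\sqrt s\,\|\nu\|\in[0.9,1.1],\qquad|\ip{v_j-\nu}{\nu/\|\nu\|}|\le0.01/\sqrt s .
\]
For $c\ge0$ we have $\sum_jc_jv_j=\|c\|_1\nu+\Gamma c$, which gives the upper bound in \eqref{eq:cone}. The norm of this vector is at least $0.89\|c\|_1/\sqrt s$ by projection onto $\nu$. It is also at least $0.99\|c\|-1.11\|c\|_1/\sqrt s$. Averaging with weights $3/4$ and $1/4$ gives the lower bound. The conditions on $\mu$ and $x_j$ follow from chi-squared tails. Hence $\Pr(\mathcal E^c)\le kNe^{-\Omega(\lambda^3)}\le0.01$. Assume $\mathcal E$ from now on.

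\emph{The distance.} Write $\bar x_\pi=\sum_j\pi_jx_j$. Then
\[
h(b)=2\|b\|^2-\max_\pi\Big(\ip{4b}{\bar x_\pi}-\|\bar x_\pi\|^2-\sum_j\pi_j\|x_j\|^2\Big).
\]
The maximum is the conjugate, evaluated at $4b$, of a $2$-strongly convex function of $\bar x_\pi$. So the optimal $\bar x_\pi$, denoted $\bar x(b)$, is unique and $2$-Lipschitz in $b$. Since all targets are within distance $2$ of $\mu$,
\begin{equation}\label{eq:h}
\nabla h(b)=4(b-\bar x(b)),\qquad\|\bar x(b)-\mu\|\le2,\qquad2(\|b-\mu\|-2)_+^2\le h(b)\le2(\|b-\mu\|+2)^2 .
\end{equation}

\emph{The workspace.} Note that $e_{2l-1}\le1$ means $\|r_l\|\le10^{-3}$. Suppose that $e_0\le1$ and that $\|r_l\|\le10^{-3}$ for $1\le l\le m$. Then $\|b_0-\mu\|<7.6$ by \eqref{eq:h}, and $\|b_l-b_{l-1}\|\le0.002\cdot2^{-l}$. We have $\|\nabla h\|\le40$ within distance $8$ of $\mu$, and $e_{2l}-2e_{2l-2}=10+2^l(h(b_l)-h(b_{l-1}))$. Therefore
\begin{equation}\label{eq:wall}
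\|b_l-\mu\|<8\quad(0\le l\le m),\qquad9\le e_{2l}-2e_{2l-2}\le11\quad(1\le l\le m).
\end{equation}
Let $A_l=\phi'(2u_{l-1})$, and let $E_l$ be the matrix of the form $\ip{r_l}{\phi''(2u_{l-1})[\cdot,\cdot]}$. Then $\|E_l\|\le0.002$ for $l\le m$. Writing dots for directional derivatives,
\begin{equation}\label{eq:diff}
\dot r_l=\dot z_l-2A_l\dot u_{l-1},\qquad\dot u_l=2(I+E_l)\dot u_{l-1}+A_l^\top\dot r_l .
\end{equation}
View $u_l$ as a function of $(u_{l-1},z_l)$. Its derivative in $u_{l-1}$ is $2(I-A_l^\top A_l+E_l)$, of norm at most $1/2$. Its other derivatives of order one and two are $O(1)$. By the chain rule, the derivatives in $z$ satisfy $\|u_l'\|\le\frac12\|u_{l-1}'\|+O(1)$, and then $\|u_l''\|\le\frac12\|u_{l-1}''\|+O(1)$.

Call a map \emph{$K$-regular} if its derivative has norm at most $K$ and is locally $K$-Lipschitz. We have shown that $u_0,\dots,u_m$ and $r_1,\dots,r_{m+1}$ are $O(1)$-regular near such a point.

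In the closed support of $g_i$, where $i\ge1$, all $e_{i'}$ with $i'<i$ are at most $1$. So each factor of $g_i\psi(e_i)$ is bounded and $O(1)$-regular there. For even indices this uses that $u\mapsto2^lh(2^{-l}u)$ has a gradient of norm at most $40$ that is $12$-Lipschitz. For odd indices, the factor is a compactly supported smooth radial function of $r_l$. Thus $g_*$ is $O(J^2)$-regular with gradient of norm $O(J)$, and $R$ is $O(J^3)$-regular with $0\le R\le O(J)$.

\emph{The attack.} A nearest target has $c_j(b)=1$, so the denominator of $H$ is at least $1/5$. The arguments of $\chi$ in $c_j$ are affine in $b$ with slope $O(s)$. Hence $\|H'\|=O(N^2s)$ and $\|H''\|=O(N^4s^2)$. Since $2^J\ge N^2s$, the map $u\mapsto H(2^{-J}u)$ is $O(1)$-regular. So $H(b_J)$ is $O(1)$-regular in $z$ on the support of $g_*$.

\emph{The registers.} The squared distance to a convex set has a $2$-Lipschitz gradient. Also $0\in\mathcal P_t$, and $\rho$ is $O(1)$-regular with $\|\rho\|<1$. So $\ell_t\in[0,100]$ is $O(1)$-regular. The sum $\Sigma=\sum_{t'<t}\chi(\ell_{t'}-3)$ is nonnegative, and its terms involve disjoint variables. Its gradient is therefore $O(1)$-Lipschitz, which implies $\|\nabla\Sigma\|^2=O(\Sigma)$. Only $\Sigma\le1$ matters, so $\omega_t$ is $O(1)$-regular.

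Near any point at most one $\omega_t$ is nonzero. By the product rule, $\tilde f(\cdot,j)$ is $O(K_2J)$-regular. Also $\tilde f(0,j)-\inf\tilde f(\cdot,j)=O(K_2)$. Dividing by $P$ gives Assumption \ref{ass}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stat}}

\begin{proof}
Let $G=k\sum_j\pi_j\tilde f(\cdot,j)$. Then $\|\nabla G(w)\|\le kP\alpha=O(1/\lambda)$, so $\|\nabla G(w)\|\le c_0$ for an absolute constant $c_0\le1/25$ as small as we wish. Write
\[
G=\sum_t\Big(\sqrt{1+\|y_t\|^2}-K_2\ell_t\Big)+K_2\sum_l\zeta(\|z_l\|)-\sum_t\omega_tU_t,
\]
\[
U_t=k\sum_j\pi_j\theta_{t,j}\psi(\|z_0-x_{t,j}\|^2)+K_1R_t+g_{t,*}\ip{\rho(y_t)}{H_t(b_J)} .
\]
Since $\pi$ is balanced, $|U_t|$ and $\|\nabla U_t\|$ are $O(K_1J^3)\ll K_2$. Hence $\|z_l\|\le3001$ for all $l$, because otherwise the $\zeta$ term would dominate the gradient in $z_l$.

\emph{Step 1: if $\ell_t\ge1$ or $\omega_tg_{t,*}=1$, then $\ell_t>4$.}
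Let $\mathcal C$ be the cone of nonnegative combinations of the tokens of stage $t$. The norm $\|\cdot\|_\star$ is monotone on $\R^N_{\ge0}$, so \eqref{eq:cone} gives
\begin{equation}\label{eq:pointed}
\|q+q'\|\ge\|q\|/10\qquad(q,q'\in\mathcal C).
\end{equation}
For $q=\sum_jc_jv_j\in\mathcal C$ and $y\in\mathcal P_t$, we have $\ip qy\le\kappa\|c\|_1\le\|q\|/25$. Hence
\begin{equation}\label{eq:far}
\dist(q,\mathcal P_t)\ge\|q\|-1/25\qquad(q\in\mathcal C).
\end{equation}
Write $\rho=\rho(y_t)$, and let $\Pi$ be the projection onto $\mathcal P_t$. Then $\nabla_{y_t}G=\rho-\rho'(y_t)q$, where
\[
q=200\Big(K_2+\sum_{t'}\frac{\partial\omega_{t'}}{\partial\ell_t}U_{t'}\Big)(\rho-\Pi\rho)+\omega_tg_{t,*}H_t(b_J).
\]
The large parenthesis is at least $1$, and $\rho-\Pi\rho$ is a nonnegative combination of constraint normals. So both terms of $q$ lie in $\mathcal C$. Under either hypothesis one of them has norm at least $10$, and \eqref{eq:pointed} gives $\|q\|\ge1$.

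Put $a=(1+\|y_t\|^2)^{3/2}$. The matrix $\rho'(y_t)^{-1}=a^{1/3}(I+y_ty_t^\top)$ has norm $a$ and maps $\rho$ to $a\rho$. Therefore $\|q/a-\rho\|\le c_0$. If $\|y_t\|\le1$, then $\|q/a\|\ge2^{-3/2}>1/3$. Otherwise $\|q/a\|\ge2^{-1/2}-c_0>1/3$. By \eqref{eq:far}, $\dist(\rho,\mathcal P_t)>1/3-2/25>1/4$, so $\ell_t>4$.

If every $\ell_t$ exceeds $4$, we are done. Otherwise let $t$ be the first stage with $\ell_t\le4$. By Step 1, $\ell_t<1$. So $\omega_t=1$ near $w$, and all other selectors vanish near $w$. We now show that every defect of stage $t$ is at most $0$. This gives $g_{t,*}=1$, contradicting Step 1.

\emph{Step 2: a direction that repairs the defects.}
Suppose some defect is positive, and let $i_0$ be the first such index. Let $i_1\ge i_0$ be the first index with $e_{i_1}\ge1$, or $2J$ if there is none. Put $m=\lfloor i_1/2\rfloor$. Then $\|r_l\|\le10^{-3}$ for $1\le l\le m$, and \eqref{eq:wall} applies if $m\ge1$.

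Let $\dot u_m$ be the unit vector from $b_m$ toward $\mu$, or zero if $b_m=\mu$. Define backwards
\[
\dot u_{l-1}=\tfrac12(I+E_l)^{-1}(\dot u_l+A_l^\top r_l),\qquad l=m,\dots,1 .
\]
By induction, $\|\dot u_l\|\le1$ and $\|2\dot u_{l-1}-\dot u_l\|\le0.006$. Take
\[
\dot z_0=\dot u_0,\qquad\dot z_l=-r_l+2A_l\dot u_{l-1}\quad(1\le l\le\min\{m+1,J\}),
\]
and keep all other coordinates fixed. By \eqref{eq:diff}, this direction produces the prescribed $\dot u_l$ and gives $\dot r_l=-r_l$ for these $l$. Its norm is $O(\sqrt{m+1})$. We claim that
\begin{equation}\label{eq:repair}
\text{for }i\le i_1:\qquad e_i\ge-1\ \Rightarrow\ \dot e_i\le0,\qquad e_i>0\ \Rightarrow\ \dot e_i\le-1 .
\end{equation}
For odd $i$ this follows from $\dot e_i=-2(e_i+1)$. Now let $i=2l$ with $e_{2l}\ge-1$. By \eqref{eq:wall}, $e_{2l'}\le-4$ for all $l'\le m-2$. So $l\in\{m-1,m\}$, and in either case $e_{2m}\ge-1$. Thus $h(b_m)>50$, and $\|b_m-\mu\|>3$ by \eqref{eq:h}. For any $x$ with $\|x-\mu\|\le2$, it follows that $\ip{b_m-x}{\dot u_m}\le-1$. If $m\ge1$, also $\ip{b_{m-1}-x}{2\dot u_{m-1}}\le-1+0.001+10\cdot0.006$. In both cases
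\begin{equation}\label{eq:inward}
\ip{b_l-x}{\dot u_l}\le-0.45 .
\end{equation}
Since $\dot e_{2l}=4\ip{b_l-\bar x(b_l)}{\dot u_l}$, the claim follows.

\emph{Step 3: this direction decreases $G$.}
Terms of $R$ with index above $i_1$ have derivative zero, because $\chi$ and $\chi'$ vanish at $e_{i_1}$. In the remaining terms, every factor is nonnegative and has nonnegative derivative, by \eqref{eq:repair} and because $\chi,\psi$ are constant below $-1$. So $\dot R\ge0$.

The $\zeta$ terms do not increase. For a moved block $l\ge1$ with $\|z_l\|>3000$, we have $\dot z_l=-z_l+\phi(2u_{l-1})+2A_l\dot u_{l-1}$, so $\ip{z_l}{\dot z_l}\le\|z_l\|(5-\|z_l\|)<0$. If $\|z_0\|>3000$, then $e_0>1$ and $m=0$. In that case $\dot z_0$ points toward $\mu$, and $\|\mu\|\le2000$.

Suppose $i_0\ge1$. Then $g_{i_0}=1$. Also $e_{i_0}\le10^{14}$, by \eqref{eq:wall} for even $i_0$ and by $\|r_l\|\le3003$ for odd $i_0$. So $\psi'(e_{i_0})=-1$ and $\dot R\ge1$. The other two terms of $U_t$ have gradients of norm $O(J)$. Hence $\dot G\le-K_1+O(J^{3/2})<-c_0\|\dot z\|$.

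Suppose $i_0=0$. By \eqref{eq:wall}, one of $e_0,e_1,e_2$ is at least $1$. So $m\le1$, and $g_{t,*}$ vanishes together with its gradient. By \eqref{eq:inward} with $l=0$, each $\psi(\|z_0-x_j\|^2)$ has derivative at least $0.9$. Since $\pi$ is balanced and $\|\dot z\|=O(1)$, we get $\dot G\le-0.45<-c_0\|\dot z\|$.

Both cases contradict $\|\nabla G(w)\|\le c_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trace}}

\begin{proof}
Fix a stage $t$. Condition on all the bits, the algorithm's coins and the vectors of the other stages. For $\mathcal I\subseteq[N]$, define $h_{\mathcal I}$, $\bar x_{\mathcal I}$, $H_{\mathcal I}$ and $\mathcal P_{\mathcal I}$ by replacing $[N]$ with $\mathcal I$ in stage $t$. Let $f_{\mathcal I}$ be the resulting loss. If $\mathcal I=\emptyset$, set $R_t=g_{t,*}=0$.

\emph{A simulated run.} Start with $\mathcal I=\emptyset$. On a query $(w,i)$, test whether $w\in\Omega_t$ using $\mathcal P_{\mathcal I}$. If so, and if $\theta_{t,\xi_i}=1$, add $\xi_i$ to $\mathcal I$ and reveal its target and token. Abort if $|\mathcal I|>s$. Otherwise answer according to $f_{\mathcal I}(\cdot,\xi_i)$, which near $w$ depends only on revealed vectors.

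The choice of which record to reveal depends only on earlier revealed vectors. So given the history, with $m=|\mathcal I|\le s$, every $j\notin\mathcal I$ has the usual Gaussian posterior:
\[
x_j\sim\mathcal N\Big(\hat\mu,\frac VDI\Big),\qquad\hat\mu=\frac{\sum_{j'\in\mathcal I}x_{j'}}{m+10^{-6}},\qquad V=1+\frac1{m+10^{-6}},
\]
\[
v_j\sim\mathcal N\Big(\frac{\sum_{j'\in\mathcal I}v_{j'}}{m+s},\ \Big(1+\frac1{m+s}\Big)\frac Ip\Big).
\]
At each query, before and after updating $\mathcal I$, and at the output, we check the following for all $j\notin\mathcal I$.
\begin{enumerate}
\item[(a)] $\ip y{v_j}<\kappa$, where $y$ is the projection of $\rho(y_t)$ onto $\mathcal P_{\mathcal I}$.
\item[(b)] $\|b-x_j\|^2\ge(1-\gamma)(\|b-\hat\mu\|^2+V)$ for each $b=b_l$ and, if $\mathcal I\ne\emptyset$, each $b=2b_l-\bar x_{\mathcal I}(b_l)$.
\end{enumerate}
All these points are determined by the history. In (a), $\|y\|\le1$, so the inner product is Gaussian with mean at most $\kappa m/(m+s)\le\kappa/2$ and variance at most $2/p$. It fails with probability $e^{-\Omega(p/s)}$. In (b), write $x_j=\hat\mu+\sqrt VZ$ with $Z\sim\mathcal N(0,I/D)$. The inequality holds if $\|Z\|^2\ge1-\gamma/2$ and $\ip Z{b-\hat\mu}\le\gamma\|b-\hat\mu\|/2$. So it fails with probability $e^{-\Omega(D/s^2)}$.

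Over all $k$ simulations there are $O(kd^2JN)=e^{O(\lambda)}$ checks, each failing with probability $e^{-\Omega(\lambda^3)}$. With probability at least $0.98$, all checks pass and $\mathcal E$ holds. Assume this from now on.

\emph{Unseen targets are never nearest.} We claim that every point $b$ in (b) satisfies
\begin{equation}\label{eq:gap}
\|b-x_j\|^2\ge\min\Big\{1000,\ \min_{j'\in\mathcal I}\|b-x_{j'}\|^2+\frac1{2s}\Big\}\qquad(j\notin\mathcal I).
\end{equation}
This is immediate if $m=0$ or $\|b-\hat\mu\|>50$. Otherwise let $\tilde x$ be the mean of the revealed targets. Then $\|\tilde x-\hat\mu\|\le0.003/m$, and
\[
\min_{j'\in\mathcal I}\|b-x_{j'}\|^2\le\|b-\tilde x\|^2+\frac1m\sum_{j'\in\mathcal I}\|x_{j'}-\mu\|^2\le\|b-\hat\mu\|^2+\frac{0.31}m+1+\gamma .
\]
Meanwhile (b) gives $\|b-x_j\|^2\ge\|b-\hat\mu\|^2+1+0.99/m-2502\gamma$. Subtracting proves \eqref{eq:gap}.

\emph{The simulation is exact.} We show that $f=f_{\mathcal I}$ near each checked point $w$. By (a) and continuity, the projections onto $\mathcal P_{\mathcal I}$ and $\mathcal P_t$ agree near $\rho(y_t)$. So $\ell_t$ agrees near $w$, and every tight constraint has its index in $\mathcal I$.

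Call level $l$ \emph{near} if $b_l$ is within distance $10$ of a revealed target. Consider a near level, and put $b'=2b_l-\bar x_{\mathcal I}(b_l)$. This point is within distance $24$ of that target. By \eqref{eq:gap}, every unseen target is strictly farther from $b'$ than the nearest revealed one.

Now consider the convex objective defining $h(b_l)$, at the optimal $\pi$ supported on $\mathcal I$. Its partial derivative in $\pi_j$ is $\|b'-x_j\|^2$ plus a term independent of $j$. So this $\pi$ is also optimal over $[N]$. The inequality is strict, so $h=h_{\mathcal I}$ near $b_l$.

Next apply \eqref{eq:gap} at $b_l$. Near $b_l$, each unseen $j$ has $c_j=0$. If a revealed $j$ has nonzero weight in $H_{\mathcal I}$, its squared distance is within $1/(4s)$ of the minimum. Its factors with unseen indices then equal $1$. Thus $H=H_{\mathcal I}$ near $b_l$.

If all levels are near, the losses agree near $w$. Otherwise let $l$ be the first level that is not near. The defects with index below $2l$ agree near $w$. By \eqref{eq:gap}, both $h(b_l)$ and $h_{\mathcal I}(b_l)$ exceed $100$, so $e_{2l}>40$ in both losses (read $h_\emptyset=\infty$). If $l=0$, all gates $g_i$ with $i\ge1$ vanish near $w$. If $l\ge1$, then \eqref{eq:wall}, whose proof also applies to $h_{\mathcal I}$, shows that some earlier defect exceeds $1$. Then all $g_i$ with $i\ge2l$ vanish near $w$. In either case the losses agree.

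By induction on the queries, the real and simulated runs coincide unless the real run makes more than $s$ hits in stage $t$. If it does not, the check at the output shows that any record accused by register $t$ lies in $\mathcal I$. Every element of $\mathcal I$ is a record of $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Suppose $Q\le sk^2/100$, which is at most $d^2$. Draw the loss as above. Independently draw $\xi_1,\dots,\xi_n$ uniformly from $[N]$.

The records are distinct with probability at least $0.99$. Since $n/k\ge\lambda^7$, Chernoff bounds show that the empirical distribution and the uniform distribution on $[N]$ are both balanced with probability at least $0.98$.

Condition on everything except the bits. The sets $\Omega_t$ are closed and disjoint, so an answer depends only on the bit that its query probes, if any. A bit not yet probed equals $1$ with probability $1/k$. The expected number of hits is therefore at most $Q/k\le sk/100$. By Markov's inequality, with probability at least $0.99$ some stage has at most $s$ hits.

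Combine these facts with the accuracy guarantee and Lemmas \ref{lem:reg}--\ref{lem:trace}. For either the empirical or the population risk,
\begin{equation}\label{eq:caught}
\Pr\big(\mathcal E\text{ holds and }\mathcal A(S)\text{ accuses a record of }S\big)\ge0.45 .
\end{equation}
Now fix a loss in $\mathcal E$. Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by $1$. An output accuses at most $k$ records, and $\mathcal A(S^{(i)})$ is independent of $\xi_i$. Applying privacy for each fixed $S$ and averaging,
\[
\Pr(\mathcal A(S)\text{ accuses }\xi_i)\le e^\varepsilon\Pr(\mathcal A(S^{(i)})\text{ accuses }\xi_i)+\delta\le e^\varepsilon k/N+\delta .
\]
Summing over $i$ gives at most $n^2k/N+1/4\le0.26$, contradicting \eqref{eq:caught}. Hence
\[
Q>sk^2/100=\Omega\big(\lambda^{-3}\min\{\sqrt d\,k^2,\ dk\}\big).
\]
Since $k\ge1/(2\alpha\lambda^7)$ and $\lambda$ is large, the theorem follows.
\end{proof}

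\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
At a step of level $l$, each summand has norm at most $2^{l+1}\eta$. For $l<M$ this follows from smoothness, and for $l=M$ from $1<2^{M+1}\eta$. There are at most $2T/2^l$ steps of level $l$, and $M+1=O(\Lambda)$.

\emph{Privacy.} Let $\delta_0=\delta/(2T)$. Given the earlier estimates, the batch average has sensitivity at most $2^l\alpha/n_l$. By Lemma \ref{lem:dp}(a), the step is $(\varepsilon_l,\delta_0)$-DP in its batch, with $\varepsilon_l=O(2^l\sqrt d\,\Lambda^2/(c\,n_l))$. We have $\varepsilon_l<1$ for large $C'$. This follows from the definition of $n_l$ if $n_l<n$, and from the assumption on $n$ and $2^l\le4/\alpha$ otherwise.

By Lemma \ref{lem:dp}(b), the step is $(O(2^l\sqrt d\,\Lambda^2/(cn)),\delta_0)$-DP in $S$. The squares of these parameters sum to
\[
O\Big(\sum_{l\le M}\frac T{2^l}\cdot\frac{4^ld\Lambda^4}{c^2n^2}\Big)=O\Big(\frac{d\Lambda^4}{c^2\alpha^3n^2}\Big)=O\Big(\frac{\varepsilon^2}{(cC'\Lambda)^2}\Big).
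\]
Lemma \ref{lem:dp}(c) with $\delta'=\delta/2$ gives $(\varepsilon,\delta)$-DP.

\emph{Utility.} We use the vector Hoeffding inequality \cite{pin}: with probability $1-\beta$, the average of $b$ independent vectors of norm at most $L$ is within $O(L\sqrt{\log(2/\beta)/b})$ of its mean. By Hoeffding's convex comparison \cite{hoeff}, it also holds for sampling without replacement.

So with probability at least $1-1/n$, every step has sampling error $O(\alpha/(\sqrt{C'}\Lambda))$ and noise $\|Z\|=O(\sigma\sqrt{d\Lambda})=O(c\alpha/\Lambda)$. The sampling error is zero when $n_l=n$. Passing from $t$ to $t-2^l$ strictly increases the level, so $\hat g_t$ accumulates the errors of at most $M+1$ steps. Hence $\|\hat g_t-\nabla F(w_t,S)\|\le\alpha/4$ for all $t$.

On this event, a point returned inside the loop is $\alpha$-stationary. Every other step decreases $F$ by at least $\eta\alpha/2-\eta^2/2=3\alpha^2/32$. Since $3\alpha^2T/32>1\ge F(0,S)-\inf F(\cdot,S)$, the algorithm returns inside the loop.

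\emph{Gradient count.} The number of evaluations is at most
\[
\sum_{l\le M}\frac{4Tn_l}{2^l}=O\Big(T\Lambda^3\sum_{l\le M}\big(\sqrt d+\min\{2^l,n/2^l\}\big)\Big)=O\Big(\Lambda^4\,\frac{\sqrt d+\min\{1/\alpha,\sqrt n\}}{\alpha^2}\Big).\qedhere
\]
\end{proof}

\end{document}
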